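# Marginal values at a unique optimal solution: sharp second-order estimates and generically exact formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonlinear program of class $C^2$ that is inf-bounded and has a unique optimal solution with a strictly complementary multiplier vector. The multipliers need not be unique or bounded. An explicit set $K^*$ of multipliers is formed from the gradients and Hessians at the solution, and all its elements are shown to be subgradients of the optimal value function.

Suppose also that the equality constraints, if any, have independent gradients. Then, for all Hessians off an algebraic hypersurface, the limiting subgradient set is exactly the closure of $K^*$, and Clarke's set is its closed convex hull. For all Hessians satisfying the second-order sufficient condition, an outer limit of such sets gives the best upper estimate that first and second derivatives can provide.

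Another exact formula, which does not need strict complementarity, is proved for Lipschitzian value functions under second-order sufficiency and an explicit nondegeneracy condition.

*Key words:* Marginal values, generalized subgradients, Lagrange multipliers, second-order conditions.

## 1. Introduction

Given functions $f_0,\dots,f_m$ of class $C^2$ on $R^n$, let $p(u)$ be the optimal value in the problem

$$
(\mathrm P_u)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)+u_i\ \begin{cases}\le 0,& 1\le i\le s,\\ =0,& s<i\le m.\end{cases}
$$

We fix $u$ and make two standing assumptions. The first is inf-boundedness.

**(1.1)** For each $\alpha\in R$, each point of $R^m$ has a neighborhood $U$ such that the points with $f_0\le\alpha$ that are feasible for some $(\mathrm P_{u'})$, $u'\in U$, form a bounded set.

**(1.2)** $(\mathrm P_u)$ has exactly one optimal solution $x$.

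Let $I$ index the constraints active at $x$, equalities included. Put $l(x,y)=f_0(x)+\sum y_if_i(x)$ and $H(y)=\nabla_x^2l(x,y)$, and define

$$
\begin{aligned}
K^1&=\{y\mid \nabla_xl(x,y)=0,\ \ y_i\ge0\ (i\le s),\ \ y_i=0\ (i\notin I)\},\\
W&=\{w\mid \nabla f_i(x)\cdot w\le0\ (i\in\{0\}\cup I),\ \text{with equality for } i>s\},\\
Z&=\{w\mid \nabla f_i(x)\cdot w=0\ (i\in I)\},\\
N&=\{y\in K^1\mid w\cdot H(y)w\ge0\ \text{ for all } w\in W\}.
\end{aligned}
$$

Rockafellar's set $K^2$ [14] consists of the $y\in K^1$ for which $H(y)$ is positive semidefinite on some limit of subspaces $\{w\mid\nabla f_i(x^k)\cdot w=0,\ i\in I\}$ with $x^k\to x$. Deleting $f_0$ from the definitions of $K^1$ and $K^2$ gives cones $K^1_0$ and $K^2_0$.

The augmentable multiplier vectors $y\in A(u')$ of [14] are the proximal subgradients of $p$ at $u'$. Consider all sequences $y^k\in A(u^k)$ with $u^k\to u$ and $p(u^k)\to p(u)$. The limits of $y^k$ form the limiting subgradient set $Y(u)$. The limits of $t_ky^k$ with $t_k\downarrow0$ form the cone $Y_0(u)$.

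We write $\partial p(u)$ for Clarke's subgradient set. When it is nonempty, its support function is the generalized marginal value $p^\uparrow(u;h)$. For any set $K$, the limits of $t_ky^k$ with $y^k\in K$ and $t_k\downarrow0$ form the cone $0^+K$.

**Theorem 1** (Rockafellar [14]). *One has*

$$
\partial p(u)=\operatorname{cl\,co}[Y(u)+Y_0(u)],\qquad Y(u)\subset K^2,\qquad Y_0(u)\subset K_0^2,\qquad A(u)\subset N.
$$

*The function $p$ is Lipschitzian near $u$ if and only if $Y_0(u)=\{0\}$, and then $\partial p(u)=\operatorname{co}Y(u)\ne\emptyset$.*

This sharpens Gauvin's first-order estimate [8]. It rules some multipliers out as marginal values, but does not say which of the others actually occur.

Exact descriptions are known for convex programs, under linear independence of the active gradients [9], and under the hypotheses of [14, Theorem 5], where $\partial p(u)=N$. Later work gives upper estimates in more general settings [3, 13], and equalities under calmness-type assumptions on the solutions [10, 13]. Ordinary directional derivatives have been calculated in considerable generality [5], but they do not determine $\partial p(u)$. We know of no earlier formula for $Y(u)$ or $\partial p(u)$ in the general nonconvex case with several multipliers.

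Our aim is to supply one. Call $y\in K^1$ *strictly complementary* if $y_i>0$ for every active inequality.

**Definition.** $K^*$ is the set of strictly complementary $y\in K^1$ for which some $z\in R^n$ has the following properties.

- **(a)** $w\cdot H(y)z=0$ for all $w\in Z$.
- **(b)** $w\cdot H(y)w>0$ for each nonzero $w\in Z$ that satisfies $w\cdot H(y')z=0$ for all $y'\in K^1$.
- **(c)** For each $w\in Z$ that is not a multiple of $z$, there is a $y'\in K^1$ with $w\cdot H(y')z=0$ and $w\cdot H(y')w>0$.

Here $z$ represents a direction in which the solution moves under perturbation, and (a) expresses stationarity. Condition (b) is the strict form of Rockafellar's single-multiplier test, on his subspace $M(u,x,z)$ [14, (5.30)]. Condition (c) is the direction-dependent test of Levitin, Milyutin and Osmolovskii [12] and Ioffe [11], restricted to the multipliers that make $w$ conjugate to $z$. These two kinds of test are left separate in [14]. Combined in this way, they identify the marginal values.

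Three hypotheses will be used at various points.

**(1.3)** $K^1$ contains a strictly complementary vector.

**(1.4)** $Y_0(u)$ is pointed, meaning that no sum of its nonzero elements vanishes.

**(1.5)** For each nonzero $w\in W$ there is a $y\in K^1$ with $w\cdot H(y)w>0$.

By Theorem 1, (1.4) holds if the equality constraints have independent gradients at $x$, whatever the inequalities may be. It also holds if $K_0^2=\{0\}$. Condition (1.5) is the usual second-order sufficient condition, equivalent to quadratic growth under the Mangasarian–Fromovitz qualification [5].

Section 2 recasts the question geometrically. Section 3 shows that $K^*\subset Y(u)$ always. Section 4 gives an upper estimate under (1.3)–(1.5), and shows that it cannot be improved when the equality gradients are independent. Section 5 contains the main result: under (1.3) and (1.4), for all Hessians off an algebraic hypersurface,

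$$
Y(u)=\operatorname{cl}K^*,\qquad \partial p(u)=\operatorname{cl\,co}K^*,\qquad p^\uparrow(u;h)=\sup_{y\in K^*}y\cdot h .
$$

The genericity concerns the Hessians alone, so the active gradients may have any degree of dependence. Section 5 also gives a formula that does without (1.3), and an example showing that some Hessians must be excluded.

We do not treat problems with several optimal solutions, and we make no claim that $K^*$ can be computed efficiently.

## 2. Subgradients and normals to the image set

After translations we may take $x=0$, $u=0$ and $f_0(0)=0$. Multiplier vectors vanish outside $I$, and those components will be dropped.

Let $G=(f_i)_{i\in\{0\}\cup I}$, so that $G(0)=0$. Let $C$ be the cone of vectors $c$ with $c_i\ge0$ for $i\le s$, including $i=0$, and $c_i=0$ for $i>s$. Choose a closed ball $B$ about $0$ on which the inactive constraints hold strictly, and form the closed set

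$$S=G(B)+C.$$

By (1.2), the origin is the only point of $B$ where $G\in-C$. Hence

$$
\xi^k\in B,\quad c^k\in C,\quad G(\xi^k)+c^k\to0\quad\Longrightarrow\quad \xi^k\to0. \tag{2.1}
$$

By (1.1) and (1.2), for $(u',\alpha)$ near $(0,0)$ we have $p(u')\le\alpha$ exactly when $(\alpha,-u'_I)\in S$. In particular, $0$ is a boundary point of $S$.

We call $\lambda$ a *normal* at $a\in S$ if, for some $r$,

$$
\lambda\cdot(a'-a)\ge-r|a'-a|^2\quad\text{for all }a'\in S. \tag{2.2}
$$

These are the proximal normals, directed inward. If $a$ is a nearest point of $S$ to $v$, then $a-v$ is normal at $a$. Conversely, (2.2) makes $a$ the unique nearest point to $a-t\lambda$ for small $t>0$.

Since $S+C\subset S$, a normal at $G(\xi)+c$ is also a normal at $G(\xi)$ and is nonnegative on $C$. It annihilates the range of $\nabla G(\xi)$ when $\xi\in\operatorname{int}B$.

Let $\Omega$ be the closed cone of limits of normals at points tending to $0$. It contains nonzero vectors, because $0$ is a boundary point. The correspondence between subgradients and epigraphical normals [15, 8.9, 8.46, 8.47] reads

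$$
Y(u)=\{y\mid(1,y)\in\Omega\},\qquad Y_0(u)=\{y\mid(0,y)\in\Omega\}. \tag{2.3}
$$

Put $L=\nabla G(0)$, so that $W=\{w\mid Lw\in-C\}$. Let $\Pi$ be the orthogonal projection onto $D=(\operatorname{range}L)^\perp$. The polyhedral cones

$$
P=\Pi C,\qquad \Lambda=\{\lambda\in D\mid\lambda\cdot c\ge0\text{ for all }c\in C\}
$$

are dual to each other in $D$, and $\Omega\subset\Lambda$. We have $y\in K^1$ exactly when $(1,y)\in\Lambda$. If $K^1\ne\emptyset$, the positive multiples of these vectors are dense in $\Lambda$.

Strict complementarity of $y$ means that $(1,y)\cdot c>0$ for all nonzero $c\in C$. Thus (1.3) implies that $\Lambda$ spans $D$ and that $W=Z=\ker L$.

The second derivatives enter through the $D$-valued maps

$$
Q(w,w')=\Pi\nabla^2G(0)(w,w'),\qquad q_z(w)=Q(z,w)+\tfrac12Q(w,w).
$$

For $y\in K^1$ we have $(1,y)\cdot Q(w,w')=w\cdot H(y)w'$. Note also the symmetry

$$q_z(-2z-w)=q_z(w).\tag{2.4}$$

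If $K^1\neq\emptyset$, condition (1.5) says that $Q(w,w)\notin-P$ for nonzero $w\in W$. Equivalently, for some $\gamma>0$,

$$
\operatorname{dist}(Q(w,w),-P)\ge\gamma|w|^2\quad\text{on }W. \tag{2.5}
$$

**Proposition 1.** *Suppose that $K^1\ne\emptyset$ and (1.5) holds.*

(i) *For some $\gamma_0>0$, $\operatorname{dist}(G(\xi),-C)\ge\gamma_0|\xi|^2$ on $B$.*

(ii) *Let $\tau_k\downarrow0$, $x^k/\tau_k\to z$ and $b^k\to b$, with $G(x^k)+\tau_k^2b^k\in S$. Then $\Pi b\in q_z(w)+P$ for some $w\in W$.*

**Proof.** There are no nonzero $\xi^k\to0$ and $c^k\in C$ such that $a^k=G(\xi^k)+c^k$ satisfies

$$a^k=o(|\xi^k|),\qquad \Pi a^k=o(|\xi^k|^2).$$

Indeed, $\Pi G(\xi)=\frac12Q(\xi,\xi)+o(|\xi|^2)$. A cluster point $w$ of $\xi^k/|\xi^k|$ would therefore have $Lw\in-C$ and $Q(w,w)\in-P$, contrary to (2.5). Together with (2.1), this proves (i).

In (ii), write $a^k=G(x^k)+\tau_k^2b^k=G(\xi^k)+c^k$. Then $\xi^k\to0$, $a^k=O(\tau_k)$ and $\Pi a^k=O(\tau_k^2)$, so the first paragraph gives $\xi^k=O(\tau_k)$. Along a subsequence, $\xi^k/\tau_k\to z+w$ for some $w$. Dividing the equation by $\tau_k$ yields $w\in W$. Applying $\Pi$ and dividing by $\tau_k^2$ yields $\Pi b-q_z(w)\in P$. ∎

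## 3. Estimates from within

**Proposition 2.** *Let $y$ be strictly complementary, and put $\lambda=(1,y)$. Conditions* (a)–(c) *together are equivalent to*

$$\lambda\cdot Q(z,w)=0\quad\text{for } w\in Z,\tag{3.1}$$

$$\lambda\cdot Q(w,w)>0\quad\text{for } w\in Z\setminus\{0\}\text{ with }Q(z,w)=0,\tag{3.2}$$

$$\tfrac12Q(w,w)+\sigma Q(z,w)\notin-P\quad\text{for } w\in Z\setminus Rz,\ \sigma\in R.\tag{3.3}$$

*They imply (1.5). They also imply that $q_z(w)\in-P$ has no solutions $w\in Z$ other than $0$ and, when $z\in Z$, the vector $-2z$.*

**Proof.** Since $\Lambda$ spans $D$, (3.1) and (3.2) restate (a) and (b). By Farkas' lemma, (3.3) says that each $w\in Z\setminus Rz$ admits a $\lambda'\in\Lambda$ with

$$\lambda'\cdot Q(z,w)=0,\qquad \lambda'\cdot Q(w,w)>0.$$

In view of (3.1), adding a small positive multiple of $\lambda$ preserves these properties and makes $\lambda'_0>0$. This gives the equivalence with (c).

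For $w\notin Rz$, the remaining assertions are the cases $\sigma=0$ and $\sigma=1$ of (3.3). Nonzero multiples of $z$ need attention only if $0\ne z\in Z$. In that case $\lambda\cdot Q(z,z)=0$ by (3.1), so $Q(z,z)\ne0$ by (3.2). As $\lambda$ is positive on $P\setminus\{0\}$, no nonzero multiple of $Q(z,z)$ lies in $-P$. It remains to observe that $q_z(\sigma z)=(\sigma+\frac12\sigma^2)Q(z,z)$. ∎

**Theorem 2.** *Under the standing assumptions alone,*

$$\operatorname{cl}K^*\subset Y(u),\qquad 0^+K^*\subset Y_0(u).$$

**Proof.** Let $y\in K^*$, with $z$ as in the definition, and put $\lambda=(1,y)$. Since $\Omega$ is a closed cone, it suffices by (2.3) to prove that $\lambda\in\Omega$.

We first show that for nonzero $b^k\to0$,

$$
\Pi b^k=q_z(w^k)+\Pi c^k,\quad w^k\in Z,\quad c^k\in C\quad\Longrightarrow\quad\liminf\frac{\lambda\cdot b^k}{|b^k|}\ge0. \tag{3.4}
$$

Suppose instead that $\lambda\cdot b^k\le-\delta|b^k|$ along a subsequence, with $\delta>0$. The $w^k$ are bounded by (2.5), and their cluster points satisfy $q_z(w)\in-P$. By Proposition 2 and (2.4), we may assume that $w^k\to0$. From (3.1),

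$$
0<\delta|b^k|+\lambda\cdot c^k\le-\tfrac12\lambda\cdot Q(w^k,w^k).
$$

Hence $w^k\ne0$ and $b^k=O(|w^k|^2)$. Strict complementarity gives $c^k=O(|w^k|^2)$ as well, so $Q(z,w^k)=O(|w^k|^2)$. Any cluster point of $w^k/|w^k|$ then contradicts (3.2). This proves (3.4).

Now fix $t>0$. For small $\tau>0$, let $G(\tau z)+\tau^2b_\tau$ be a nearest point of $S$ to $G(\tau z)-\tau^2t\lambda$. The vector $\lambda+b_\tau/t$ is normal there. Because $G(\tau z)\in S$,

$$|b_\tau|^2\le-2t\,\lambda\cdot b_\tau.$$

Let $b(t)$ be a cluster point of $b_\tau$ as $\tau\downarrow0$. Then $\lambda+b(t)/t\in\Omega$ and $|b(t)|\le2t|\lambda|$. Whenever $b(t)\ne0$, we also have

$$|b(t)|/t\le-2\lambda\cdot b(t)/|b(t)|.$$

Proposition 1(ii) allows us to apply (3.4) to the vectors $b(t)$. Thus $b(t)/t\to0$ as $t\downarrow0$, and $\lambda\in\Omega$. ∎

## 4. Estimates from without

Keep the gradients at $x$ fixed, and regard $K^*=K^*(\mathbf H)$ as a function of the tuple of Hessians $\mathbf H=(\nabla^2f_i(x))_{i\in\{0\}\cup I}$. Define

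$$
\bar K=\limsup_{\mathbf H'\to\mathbf H}K^*(\mathbf H'),\qquad
\bar K_0=\limsup_{\mathbf H'\to\mathbf H,\ t\downarrow0}tK^*(\mathbf H').
$$

Here $\limsup$ denotes the set of all limits along sequences, with $\mathbf H'=\mathbf H$ allowed. Both sets depend only on the first and second derivatives at $x$. They are the sections $\lambda_0=1$ and $\lambda_0=0$ of the closed cone

$$
\bar\Gamma(\mathbf H)=\limsup_{\mathbf H'\to\mathbf H}\Gamma(\mathbf H'),\qquad\text{where}\quad \Gamma(\mathbf H')=\{t(1,y)\mid t>0,\ y\in K^*(\mathbf H')\}.
$$

Any symmetric bilinear map $Q'$ with values in $D$ arises from the Hessians $\nabla^2G(0)+Q'-Q$. We may therefore perturb $Q$ in place of $\mathbf H$.

Assume (1.3) and (1.4). Two preparations are needed.

First, $\Omega$ is pointed, by (2.3) and the inequality $\lambda_0\ge0$ on $\Omega$. So there is a vector $e$ with $\lambda\cdot e>0$ for all nonzero $\lambda\in\Omega$ [14, Proposition 3]. Since $\Omega\subset D$, we may take $e\in D$. By [15, Theorem 6.36], all directions near such an $e$ lead into $S$ from all points of $S$ near $0$. After rescaling $e$, there is thus a $\delta>0$ with

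$$
a+te+b\in S\quad\text{whenever }a\in S,\ |a|\le\delta,\ |b|\le t\le\delta. \tag{4.1}
$$

In particular, every normal $\lambda$ at such a point $a$ satisfies $\lambda\cdot e\ge|\lambda|$.

Second, let $L^+$ be the pseudoinverse of $L$. The map $\xi\mapsto\xi+L^+(G(\xi)-L\xi)$ is a local $C^2$ diffeomorphism whose derivative at $0$ is the identity. Taking it as the new variable gives

$$
G(\xi)=L\xi+g(\xi),\qquad g(\xi)\in D,\qquad g(0)=0,\quad\nabla g(0)=0,\quad\nabla^2g(0)=Q.
$$

We use this variable in Proposition 3 and Theorem 3. It does not affect $S$, $L$ or $Q$.

**Proposition 3.** *Assume (1.3) and (1.4). Let $\tau_k\downarrow0$ and $x^k/\tau_k\to z$. Let $Q_k\to Q$ be symmetric $D$-valued bilinear maps with $Q_k(z,\cdot)=\nabla g(x^k)/\tau_k$, and put*

$$q_k(w)=Q_k(z,w)+\tfrac12Q_k(w,w).$$

*For each $r>0$ there are positive $\varepsilon_k\to0$ such that, for large $k$,*

$$
G(x^k)+\tau_k^2\,[\,q_k(w)+\Pi c+te\,]\in S \tag{4.2}
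$$

*whenever $w\in Z$, $c\in C$, $|w|\le r$, $|c|\le r$ and $\varepsilon_k(|w|^2+|c|)\le t\le r$. The point is interior to $S$ if $t>\varepsilon_k(|w|^2+|c|)$.*

**Proof.** Put $\xi=x^k+\tau_kw-\tau_k^2L^+c$ and $a=G(\xi)+\tau_k^2c\in S$. Then

$$a=G(x^k)+\tau_k^2\Pi c+g(\xi)-g(x^k).$$

By continuity of $\nabla^2g$, uniformly in the stated range,

$$
g(x^k+\tau_kw)-g(x^k)=\tau_k^2\,[\,q_k(w)+o(1)|w|^2\,],\qquad g(\xi)-g(x^k+\tau_kw)=O(\tau_k^3|c|).
$$

The point in (4.2) is therefore $a+\tau_k^2(te+b)$, where $|b|\le\varepsilon_k(|w|^2+|c|)$ for suitable $\varepsilon_k\to0$. Apply (4.1). ∎

**Theorem 3.** *Under (1.3)–(1.5), one has $Y(u)\subset\bar K$ and $Y_0(u)\subset\bar K_0$. Consequently*

$$\operatorname{cl\,co}K^*\subset\partial p(u)\subset\operatorname{cl\,co}[\bar K+\bar K_0].$$

**Proof.** We show that every unit vector $\lambda\in\Omega$ lies in $\bar\Gamma(\mathbf H)$. There are points $x^k\to0$ and unit normals $\lambda^k\to\lambda$ at $G(x^k)$. Each $G(x^k)$ is then a boundary point of $S$, and $\lambda^k\cdot e\ge1$ for large $k$.

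*Choice of $z$.* After passing to a subsequence, one of two cases holds. If all $x^k=0$, put $z=0$, $\tau_k=1/k$ and $Q_k=Q$. Otherwise $\tau_k=|x^k|>0$ and $x^k/\tau_k\to z$, with $|z|=1$. In that case

$$E_k=\nabla g(x^k)/\tau_k-Q(z,\cdot)\to0,$$

and we put

$$
Q_k(w,w')=Q(w,w')+(z\cdot w)E_kw'+(z\cdot w')E_kw-(z\cdot w)(z\cdot w')E_kz.
$$

In both cases the hypotheses of Proposition 3 hold.

*Perturbation of the Hessians.* By (1.3), there is a $\mu\in\Lambda$ with $\mu\cdot c\ge|c|$ on $C$. Inequality (2.5) persists, with constant $\gamma/2$, for all $Q'$ near $Q$. Hence there is an $r$ such that, for all these $Q'$ and all $w\in Z$, $c\in C$,

$$
Q'(z,w)+\tfrac12Q'(w,w)+\Pi c=0\quad\Longrightarrow\quad|w|\le r,\ |c|\le r. \tag{4.3}
$$

The bound on $c$ follows from the bound on $w$ on taking the inner product with $\mu$.

Take $\varepsilon_k$ from Proposition 3 for this $r$, and put $\theta_k=\sqrt{\varepsilon_k}$. Write $w_\perp=w-(z\cdot w)z$, and define

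$$
\begin{aligned}
T_kb&=b+\theta_k(\mu\cdot b)e\qquad(b\in D),\\
\tilde Q_k(w,w')&=T_k^{-1}\,[\,Q_k(w,w')+2\theta_k(w_\perp\cdot w'_\perp)e\,],\\
\tilde\lambda^k&=\Pi\lambda^k+\theta_k(\lambda^k\cdot e)\mu .
\end{aligned}
$$

Then $\tilde Q_k\to Q$ and $\tilde\lambda^k\to\lambda$. Also $\tilde\lambda^k\cdot b=\lambda^k\cdot T_kb$ for $b\in D$. It is enough to prove, for large $k$, that $\tilde\lambda^k$ is positive on $C\setminus\{0\}$ and that $(\tilde Q_k,\tilde\lambda^k,z)$ satisfies (3.1)–(3.3).

*Positivity and (3.1).* Insert the point (4.2), with the least allowed $t$, into the normal inequality (2.2) for $\lambda^k$. Scaling $c$ to zero with $w=0$, and then scaling $w$ to zero with $c=0$, we obtain

$$
\begin{aligned}
\lambda^k\cdot(\Pi c+\varepsilon_k|c|e)&\ge0&&(c\in C),\\
\lambda^k\cdot Q_k(z,w)&=0&&(w\in Z),\\
\lambda^k\cdot(Q_k(w,w)+2\varepsilon_k|w|^2e)&\ge0&&(w\in Z,\ Q_k(z,w)=0).
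\end{aligned}\tag{4.4}
$$

The first line gives $\tilde\lambda^k\cdot c\ge(\theta_k-\varepsilon_k)|c|$. The second gives (3.1), because $z_\perp=0$.

*Condition (3.2).* Below, $\beta$ denotes constants independent of $k$. If $z=0$ or $z\notin Z$, then $|w|^2\le\beta|w_\perp|^2$ throughout $Z$. If $0\ne z\in Z$, then $Q(z,z)\ne0$ by (2.5). The same bound then holds for those $w\in Z$ with $Q_k(z,w)=0$, since they satisfy

$$(z\cdot w)Q_k(z,z)=-Q_k(z,w_\perp).$$

So for nonzero $w\in Z$ with $\tilde Q_k(z,w)=0$, the third line of (4.4) gives

$$
\tilde\lambda^k\cdot\tilde Q_k(w,w)\ge2(\lambda^k\cdot e)(\theta_k-\beta\varepsilon_k)|w_\perp|^2>0.
$$

*Condition (3.3).* Suppose it fails for some $w\in Z\setminus Rz$ and $\sigma$. Then $\sigma\ne0$, by (2.5) for $\tilde Q_k$. Replacing $w$ by $w/\sigma$, we obtain

$$\tilde Q_k(z,w)+\tfrac12\tilde Q_k(w,w)+\Pi c=0\quad\text{for some }c\in C.$$

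If $0\ne z\in Z$, use the symmetry (2.4) to arrange that $z\cdot w\ge-1$. By (4.3), $|w|\le r$ and $|c|\le r$. Applying $T_k$ gives

$$
q_k(w)+\Pi c+te=0,\qquad t=\theta_k(|w_\perp|^2+\mu\cdot c)>0. \tag{4.5}
$$

We claim that $|w|^2\le\beta(|w_\perp|^2+|c|)$. Only the case $0\ne z\in Z$ needs proof. With $\nu=z\cdot w\ge-1$, we have

$$
q_k(w)=(\nu+\tfrac12\nu^2)Q_k(z,z)+O(|w_\perp|),\qquad|\nu+\tfrac12\nu^2|\ge\tfrac12|\nu|.
$$

Thus (4.5) gives $|\nu|\le\beta(|w_\perp|+|c|)$. The claim follows because $|c|\le r$.

Since $\theta_k\to0$ and $\theta_k/\varepsilon_k\to\infty$, we now have $\varepsilon_k(|w|^2+|c|)<t\le r$ for large $k$. By Proposition 3 and (4.5), $G(x^k)$ is interior to $S$. This is a contradiction.

Hence $\Omega\subset\bar\Gamma(\mathbf H)$. The assertions follow from (2.3) and Theorems 1 and 2. ∎

The upper estimate is attained by most problems that have the given derivatives. Let $\mathcal X$ be the Banach space of $C^2$ maps $\rho=(\rho_i)_{i\in\{0\}\cup I}$ that vanish outside $B$ and have zero value, gradient and Hessian at $x$. Its norm is $\max\|\nabla^2\rho\|$.

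**Theorem 4.** *Assume (1.3) and (1.5), and let the equality constraints have independent gradients at $x$. There is an open ball $\mathcal U$ about $0$ in $\mathcal X$ such that every problem with data $f_i+\rho_i$, $\rho\in\mathcal U$, satisfies (1.1) and has $x$ as its unique solution at $u$. For all $\rho$ in a dense $G_\delta$ subset of $\mathcal U$, that problem has*

$$Y(u)=\bar K,\qquad Y_0(u)=\bar K_0,\qquad\partial p(u)=\operatorname{cl\,co}[\bar K+\bar K_0].$$

*Thus no smaller upper estimate can be based on the first and second derivatives at $x$.*

**Proof.** Let $\mathcal U$ have the radius $\gamma_0$ of Proposition 1(i). A perturbation supported in $B$, with zero value and gradient at $0$ and norm below $\gamma_0$, satisfies $|\rho(\xi)|\le\frac12\gamma_0|\xi|^2$. It therefore preserves (1.1) and (1.2), with the same solution. Independence of the equality gradients gives (1.4), so Theorem 3 applies to every $\rho\in\mathcal U$.

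Fix $\lambda\in\bar\Gamma(\mathbf H)$ and an integer $j\ge1$. Call $\rho$ *good* if $(G+\rho)(B)+C$ has a normal at distance less than $1/j$ from $\lambda$, at a point of norm less than $1/j$.

Goodness survives changes of $\rho$ that are small in the uniform norm. Indeed, let $a$ be the unique nearest point to $v=a-t\lambda'$, where $\lambda'$ is the normal in question. After a small change, the nearest points $a'$ to $v$ are close to $a$, and $(a'-v)/t$ is a normal close to $\lambda'$.

Good elements are also dense in $\mathcal U$. Given $\rho\in\mathcal U$, choose $\mathbf H'$ arbitrarily close to $\mathbf H$ such that $\Gamma(\mathbf H')$ has a point at distance less than $1/j$ from $\lambda$. Put $\pi(\xi)=\frac12(\mathbf H'-\mathbf H)(\xi,\xi)$. Let $\chi$ be a fixed smooth function supported in $B$ and equal to $1$ near $0$.

The problem with data $G+\rho+\chi\pi$ has Hessians $\mathbf H'$, so $\rho+\chi\pi$ is good by Theorem 2. The maps

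$$\rho_t(\xi)=\rho(\xi)+[\chi(\xi)-\chi(\xi/t)]\,\pi(\xi),\qquad0<t<1,$$

belong to $\mathcal X$ and converge uniformly to $\rho+\chi\pi$ as $t\downarrow0$. They are therefore good for small $t$. Moreover, $\|\rho_t-\rho\|=O(|\mathbf H'-\mathbf H|)$ uniformly in $t$, which proves density.

Apply Baire's theorem, letting $j$ range over the positive integers and $\lambda$ over a countable dense subset of $\bar\Gamma(\mathbf H)$. For $\rho$ in the resulting dense $G_\delta$ set, we obtain $\Omega\supset\bar\Gamma(\mathbf H)$. ∎

## 5. Exact formulas

The inner and outer estimates agree for almost all Hessians. The reason is the generic continuity of semialgebraic multifunctions (see [7]), of which we prove the part needed.

**Theorem 5.** *Prescribe the active set $I$ and any gradients $\nabla f_i(x)$, $i\in\{0\}\cup I$, for which (1.3) holds. There is a nonzero polynomial $\Delta$ on the space of tuples $\mathbf H$ with the following property. For every $C^2$ problem that has these gradients, satisfies (1.1), (1.2) and (1.4), and has $\Delta(\mathbf H)\ne0$, the set $K^*$ is nonempty and*

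$$
Y(u)=\operatorname{cl}K^*,\qquad Y_0(u)=0^+K^*,
$$

$$
\partial p(u)=\operatorname{cl\,co}K^*,\qquad p^\uparrow(u;h)=\sup_{y\in K^*}y\cdot h\quad\text{for all }h.
$$

**Proof.** We use three facts from [4]:

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- If $V$ is semialgebraic, then $\operatorname{cl}V\setminus V$ has measure zero.
- A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial.

Let $\mathcal O$ be the set of tuples satisfying (1.5), and let $\mathcal E$ be the set where $\bar\Gamma(\mathbf H)\ne\operatorname{cl}\Gamma(\mathbf H)$. Both are semialgebraic.

If $\mathbf H\in\mathcal E$, some open ball $U$ with rational center and radius meets $\bar\Gamma(\mathbf H)$ but misses $\Gamma(\mathbf H)$. Then $\mathbf H\in\operatorname{cl}V_U\setminus V_U$, where

$$V_U=\{\mathbf H'\mid\Gamma(\mathbf H')\cap U\ne\emptyset\}$$

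is semialgebraic. There are countably many such balls, so $\mathcal E$ has measure zero. Choose a nonzero polynomial $\Delta$ that vanishes on $\mathcal E\cup(\operatorname{cl}\mathcal O\setminus\mathcal O)$.

Consider a problem as in the statement. For every $\theta>0$, the map $Q(w,w')+2\theta(w\cdot w')e$ satisfies (1.5). Otherwise

$$\tfrac12Q(w,w)+\Pi c+\theta|w|^2e=0$$

for some $c\in C$ and nonzero $w\in Z$. Proposition 3, with $x^k=z=0$ and $Q_k=Q$, would then put $0$ in the interior of $S$. Thus $\mathbf H\in\operatorname{cl}\mathcal O$, and $\Delta(\mathbf H)\ne0$ gives $\mathbf H\in\mathcal O$.

Theorems 2 and 3 now yield

$$\operatorname{cl}\Gamma(\mathbf H)\subset\Omega\subset\bar\Gamma(\mathbf H)=\operatorname{cl}\Gamma(\mathbf H).$$

So $K^*\ne\emptyset$, and (2.3) gives the first two formulas. The others follow from Theorem 1, because $0^+K^*$ lies in the recession cone of $\operatorname{cl\,co}K^*$. ∎

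**Corollary.** *Under the hypotheses of Theorem 5, $Y(u)$ and $\partial p(u)$ are semialgebraic sets determined by the first and second derivatives at $x$. The function $p$ is Lipschitzian near $u$ if and only if $K^*$ is bounded.*

When $p$ is Lipschitzian, an explicit hypothesis can replace both genericity and strict complementarity. Define

$$
\begin{aligned}
K^1(z)&=\{y\in K^1\mid w\cdot H(y)z\ge0\text{ for all }w\in W\},\\
E&=\{z\ne0\mid\text{each }w\in W\text{ admits }y\in K^1\text{ with }w\cdot H(y)z\ge0,\ w\cdot H(y)w\ge0\}.
\end{aligned}
$$

**Theorem 6.** *Suppose that $p$ is Lipschitzian near $u$ and that (1.5) holds. If $K^1(z)$ has at most one element for each $z\in E$, then*

$$
\partial p(u)=\operatorname{co}\Big[\,N\cup\bigcup_{z\in E}K^1(z)\Big]. \tag{5.1}
$$

**Proof.** By Theorem 1, $K^1\ne\emptyset$. Near $0$, the function $p$ depends only on the components indexed by $I$. Write $f=(f_i)_{i\in I}$ and

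$$
\psi_z(h)=\inf_{w\in W}\ \sup_{y\in K^1}\ \big[\,y\cdot h+w\cdot H(y)z+\tfrac12w\cdot H(y)w\,\big].
$$

*A limit formula.* We claim that if $\tau_k\downarrow0$ and $x^k/\tau_k\to z$, then

$$
\alpha_k:=\tau_k^{-2}\,[\,p(\tau_k^2h-f(x^k))-f_0(x^k)\,]\to\psi_z(h). \tag{5.2}
$$

For $x^k=0$ this is the known minimax formula for the directional derivative; see [5, Chapter 4].

If $\alpha>\liminf\alpha_k$, then $G(x^k)+\tau_k^2(\alpha,-h)\in S$ along a subsequence. Proposition 1(ii) gives $\psi_z(h)\le\alpha$.

Conversely, let $w\in W$ give a finite supremum $\alpha$ in the definition of $\psi_z(h)$. By the duality of $P$ and $\Lambda$, there are $c\in C$ and $w'\in R^n$ with

$$(\alpha,-h)=\nabla^2G(0)(z+\tfrac12w,w)+c+Lw'.$$

Therefore

$$
G(x^k+\tau_kw+\tau_k^2w')-\tau_kLw+\tau_k^2c=G(x^k)+\tau_k^2(\alpha,-h)+o(\tau_k^2).
$$

The left side lies in $S$, so Lipschitz continuity gives $\limsup\alpha_k\le\alpha$. This proves (5.2).

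*The inclusion $\subset$.* Let $y\in Y(u)$. There are $x^k\to0$ and $y^k\to y$ such that $(1,y^k)$ is normal at $G(x^k)$. If $x^k=0$ infinitely often, then $y\in\operatorname{cl}A(u)\subset N$.

Otherwise, take $\tau_k=|x^k|$ and assume that $x^k/\tau_k\to z$. For $w\in W$,

$$0=(1,y^k)\cdot\nabla G(x^k)w=(1,y^k)\cdot Lw+\tau_k\,[\,w\cdot H(y)z+o(1)\,].$$

The first term on the right is nonpositive, so $y\in K^1(z)$. Also $p(-f(x^k))=f_0(x^k)$, so (5.2) gives $\psi_z(0)=0$.

Suppose $z\notin E$. For some nonzero $w\in W$, the feasible linear program

$$\max\{w\cdot H(y')w\mid y'\in K^1,\ w\cdot H(y')z\ge0\}$$

then has a negative value. By duality, there is a $\sigma\ge0$ with

$$\sup_{y'\in K^1}\,[\,w\cdot H(y')w+2\sigma\,w\cdot H(y')z\,]<0.$$

Condition (1.5) forces $\sigma>0$, and then $w/\sigma$ shows that $\psi_z(0)<0$. Hence $z\in E$. Since $\partial p(u)=\operatorname{co}Y(u)$, the inclusion follows.

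*The inclusion $\supset$.* For $z\in E\cup\{0\}$ we have $\psi_z(0)=0$. Since $p$ is Lipschitzian, $p^\uparrow$ is Clarke's directional derivative. Formula (5.2) thus shows that $\psi_z$ is Lipschitzian and that

$$\psi_z(h'+h)-\psi_z(h')\le p^\uparrow(u;h)\quad\text{for all }h,h'. \tag{5.3}$$

If $y\in N$, then $\psi_0(h)\ge y\cdot h$ for all $h$, so $y\in\partial p(u)$.

Now let $z\in E$ and $K^1(z)=\{y\}$, and fix $h$. Linear programming duality, applied to maximizing $-y'\cdot h$ over $K^1(z)$, provides a $w\in W$ with

$$\sup_{y'\in K^1}\,[\,-y'\cdot h+w\cdot H(y')z\,]=-y\cdot h.$$

Put $h''=(w\cdot\nabla^2f_i(0)w)_{i\in I}$. Using $tw$ in the definition of $\psi_z$, for $t>0$, gives

$$\psi_z(-th-\tfrac12t^2h'')\le-t\,y\cdot h+O(t^2).$$

Hence $\psi_z(-th)\le-t\,y\cdot h+O(t^2)$. By (5.3), $y\cdot h\le p^\uparrow(u;h)$. As $h$ was arbitrary, $y\in\partial p(u)$. ∎

**Remark.** If $y,y'\in K^1(z)$, then $H(y)z$ and $H(y')z$ are both orthogonal to $Z$. Condition (5.31) of [14] excludes this when $z\ne0$ and $y\ne y'$, so it implies the last hypothesis of Theorem 6.

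That hypothesis also holds for almost all Hessians whenever $n\ge2|I|-2$. To see this, write $\dim D=d+1$, so that $\dim Z=n-|I|+d$. A failure gives a line $Rz$ and a plane in $D$ that annihilates $Q(z,Z)$. Such pairs depend on $(n-1)+2(d-1)$ parameters, and each imposes $2\dim Z$ independent linear conditions on the Hessians. Failure therefore has codimension at least $n-2|I|+3$.

**Example.** The constraints below follow the pattern of the examples of Arutyunov [2] and Anitescu [1]. Write points of $R^3$ as $(\zeta,x_3)$ with $\zeta$ complex. Let $a_1,a_2,a_3$ be the cube roots of $64$. Take $m=s=3$, $u=0$, $|\beta|\le1$, and

$$
f_0=x_3+\tfrac12|\zeta|^2+\beta(\operatorname{Re}\zeta)\sin x_3,\qquad f_j=\tfrac12\operatorname{Re}(\bar a_j\zeta^2)-x_3 .
$$

Summing the constraints bounds $x_3$ below, which gives (1.1). For $u=0$ it gives $x_3\ge0$. Since $f_0\ge x_3-\frac12\sin^2x_3$, and $f_0=\frac12|\zeta|^2$ when $x_3=0$, the origin is the unique solution.

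The Mangasarian–Fromovitz condition holds, and $K^1$ is the unit simplex. Identify $y\in K^1$ with $\eta=\sum y_ja_j$. Then $K^1$ is a triangle circumscribed about the disc $|\eta|\le2$, and $W=Z$ is the $\zeta$-plane. For $w\in Z$ and $z=(\zeta,z_3)$,

$$w\cdot H(y)z=\operatorname{Re}\big[\bar w(\zeta+\eta\bar\zeta+\beta z_3)\big].$$

Thus $N$ is the disc $|\eta|\le1$, and (1.5) holds with $\eta=0$. The constraint gradients are independent wherever $\zeta\ne0$, so $K^2$ is the whole triangle. Substituting $\omega=w^2/2$ in $\psi_0$ and applying the minimax theorem gives

$$p'(0;h)=\max_{y\in N}y\cdot h\quad\text{for every }\beta.$$

Let $\beta\ne0$. The multiplier $\eta=2$ belongs to $K^*$, with $z=(1,-3/\beta)$. Indeed, (a) holds and (b) is vacuous. In (c), for $|w|=1$ the choice $\eta'=2w^2$ gives

$$w\cdot H(y')z=0,\qquad w\cdot H(y')w=3.$$

So $\eta=2$ is a subgradient, although its Hessian is indefinite on $Z$.

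Theorem 6 also applies. For $z\ne0$, the equation $\zeta+\eta\bar\zeta+\beta z_3=0$ forces $\zeta\ne0$ and determines

$$\eta=-(\zeta^2+\beta z_3\zeta)/|\zeta|^2.$$

If $z\in E$, testing with $w=-\zeta$ gives $\beta z_3\operatorname{Re}\zeta\le0$, and hence $\operatorname{Re}\eta\ge-1$. Consequently

$$N\subsetneq\partial p(0)\subsetneq K^2.$$

Marginal values thus depend on mixed second derivatives that no test on the critical subspace can detect.

For $\beta=0$, the substitution $\omega=\zeta^2/2$ gives $p(u')=\max_{y\in N}y\cdot u'$ for all $u'$, so $\partial p(0)=N$. Letting $\beta\to0$ shows nevertheless that $\eta=2$ lies in $\bar K$. By Theorem 4, other $C^2$ problems with the same first and second derivatives have $\eta=2$ as a subgradient. The exceptional set in Theorem 5 therefore cannot be removed.
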